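\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gad}{\Gamma_{\mathrm{ad}}}
\newcommand{\Gdet}{\Gamma_{\mathrm{det}}}

\title{Mean-variance portfolio selection: sharp lower bounds for the efficient frontier under indefinite control weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Shi and Wu recently studied the mean-variance problem with a running cost whose control weight may be indefinite, and computed the efficient frontier when this cost is absent. We determine how far such a weight can lower the frontier. The market is complete and Brownian, with bounded coefficients and a deterministic interest rate. The running cost involves only the control, and the total risk is at least $\eps$ times the variance of terminal wealth. The least risk at excess mean $\mu$ is then $\mu^2/(\Gamma-1)$, and convexity alone allows $\Gamma$ to be of order $1/\eps$. We prove that $\Gamma$ grows more slowly than every power of $1/\eps$. For deterministic coefficients and weights, we find the largest $\Gamma$ for every $\eps\in(0,1)$, together with a weight attaining it. As $\eps\to0$, this maximum is asymptotic to $\exp(\Theta/2+\sqrt{\Theta\log(1/\eps)})$, where $\Theta$ is the integrated squared Sharpe ratio. For adapted weights in the same market, the supremum is asymptotic to $\exp(\Theta/2+\sqrt{2\Theta\log(1/\eps)})$. With random risk premia and volatilities, it is comparable to a quantile of the running maximum of the risk-neutral density. An example shows that a running weight on wealth can restore the order $1/\eps$.
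\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item The exact range of efficient frontiers for deterministic data with a given convexity margin and no running weight on wealth.
\item Sharp asymptotics for adapted control weights, with a factor $\sqrt2$ in the leading exponent.
\item Explicit weights that attain the first bound and asymptotically attain the second.
\end{itemize}

\section{Introduction}\label{sec1}

The efficient frontier has been the central object of portfolio theory since Markowitz \cite{M}. In continuous time it was computed by Zhou and Li \cite{ZL} for deterministic coefficients and by Lim and Zhou \cite{LZ} for random ones. In a market with one bond and $d$ stocks, the wealth of an investor who holds the amounts $u_t\in\mathbb R^d$ in the stocks satisfies
\begin{equation}\label{wealth}
\dd x_t=(A_tx_t+B_tu_t)\,\dd t+u_t^\top D_t\,\dd W_t,\qquad x_0=a.
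\end{equation}
Here $A$ is the interest rate, $B$ is the row vector of risk premia and $D$ is the volatility matrix. Write $\mu=\E x_T-ae^{\int_0^TA_t\dd t}$ for the excess mean. For deterministic coefficients the classical frontier is
\begin{equation}\label{classical}
\Var x_T=\frac{\mu^2}{e^{\Theta}-1},\qquad
\Theta=\int_0^TB_t(D_tD_t^\top)^{-1}B_t^\top\,\dd t .
\end{equation}

Li, Shi and Wu \cite{LSW} place this problem in the family of linear-quadratic (LQ) costs
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\big(L_tx_t^2+\langle R_tu_t,u_t\rangle\big)\dd t+(Qx_T+S\,\E x_T)^2+Vx_T\Big],
\end{equation}
with deterministic data and a control weight $R$ that may be indefinite. They give an optimal feedback on the assumption that a Riccati equation and a Bernoulli equation are solvable. They solve these equations in the classical case and recover \eqref{classical}. For general $R$ they point out that the Riccati equation is hard to analyze. This raises the question of how much lower than \eqref{classical} the frontier can be.

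We take $L=0$ and $Q\neq0$, and normalize $Q=1$. Then $J(u)=\mathcal R(u)+(1+S)^2(\E x_T)^2+V\E x_T$, where
\[
\mathcal R(u)=\Var x_T+\E\int_0^T\langle R_tu_t,u_t\rangle\,\dd t
\]
is the total risk. For all $S$ and $V$, the problem therefore reduces to minimizing $\mathcal R$ at a given mean. A very negative $R$ makes $\mathcal R$ unbounded below, so the question needs a quantitative form of convexity. We say that $R$ has \emph{margin} $\eps\in(0,1)$ if
\begin{equation}\label{margin}
\mathcal R(u)\ge\eps\Var x_T\quad\text{for all }u .
\end{equation}
Having some margin is equivalent to uniform convexity of $J$ (Remark \ref{remS}). In that case the frontier is a parabola,
\begin{equation}\label{frontier}
\min\{\mathcal R(u):u\text{ has excess mean }\mu\}=\frac{\mu^2}{\Gamma-1},
\end{equation}
and a lower bound for the frontier is an upper bound for the number $\Gamma>1$.

Indefinite stochastic LQ control goes back to Chen, Li and Zhou \cite{CLZ}. Uniform convexity was characterized by Riccati equations in \cite{SLY}, and in \cite{Sun} for mean-field costs. Random coefficients are treated in \cite{SXY}, and sufficient conditions for solvability are given in \cite{Du,LLY}. These works concern the existence and representation of optimal controls. For the size of the frontier, \eqref{classical} and \eqref{margin} give
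\begin{equation}\label{trivial}
\Gamma-1\le\frac{e^\Theta-1}{\eps},
\end{equation}
and we know of no better general estimate. Convexity by itself cannot give more. Indeed, in a one-period market with one stock, the control cost can cancel exactly the fraction $1-\eps$ of the variance, and the classical frontier is multiplied by $\eps$.

With continuous trading, however, \eqref{trivial} is far from the truth. Put $\Lambda=\log(1/\eps)$. We assume throughout that $A,B,D,D^{-1},R$ are bounded, that $A$ is deterministic and that $B\not\equiv0$. Our contributions are the following.

\smallskip
\noindent(i) For deterministic coefficients and weights, which is the setting of \cite{LSW}, the values of $\Gamma$ possible at margin $\eps$ form exactly the interval $(1,e^{\ell(\eps)}]$, where
\begin{equation}\label{ell}
\ell(\eps)=\min_{0\le b<1}\frac1{1-b^2}\Big(\Theta+2\int_0^{\sqrt{1-\eps}}\frac{(s-b)_+^2}{s(1-s^2)}\,\dd s\Big).
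\end{equation}
We construct an extremal weight and show that $\ell(\eps)=\Theta/2+\sqrt{\Theta\Lambda}+o(1)$ as $\eps\to0$.

\smallskip
\noindent(ii) In the same market, the supremum of $\log\Gamma$ over adapted weights of margin $\eps$ is $\Theta/2+\sqrt{2\Theta\Lambda}+o(1)$. Thus adapted weights gain an unbounded factor over deterministic ones, but no power of $1/\eps$.

\smallskip
\noindent(iii) For random $B$ and $D$ with integrated squared Sharpe ratio at most $\Theta$, the supremum of $\Gamma$ lies between $\frac12K_\eps$ and $\frac32e^\Theta K_\eps$. Here $K_\eps$ is the highest level that the risk-neutral density process reaches with risk-neutral probability at least $\eps$.

\smallskip
Several ingredients are classical. The reduction to a quadratic target is the embedding of \cite{ZL}. That a continuous optimal wealth process does not overshoot its target is familiar for $R=0$; see Delbaen and Schachermayer \cite{DS}. We obtain this for every $R$ by reflection. We then use a truncated Cauchy--Schwarz inequality of the kind found in \cite{HJ,K}. The closest earlier work we know to the extremal problem in (i) belongs to function theory and is described in Remark \ref{remL}.

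Section \ref{sec2} treats adapted weights and proves (ii) and (iii). Section \ref{sec3} proves (i) and shows that the assumption $L=0$ cannot be dropped. Section \ref{sec4} concludes.

\section{A frontier problem with adapted control weights}\label{sec2}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\mathcal F,\PP)$, with augmented natural filtration $(\mathcal F_t)$. A \emph{control} is a progressively measurable $\mathbb R^d$-valued process $v$ with $\|v\|^2=\E\int_0^T|v_t|^2\dd t<\infty$. A \emph{weight} is a bounded progressively measurable process of symmetric $d\times d$ matrices. We write $I$ for the identity matrix, $\gg0$ for uniform positive definiteness, $s_+=\max(s,0)$, and $f\sim g$ if $f/g\to1$.

\medskip
\noindent\textbf{Assumption (H1)} i) $A$ is deterministic, measurable and bounded. The processes $B$, $D$ and $D^{-1}$ are progressively measurable and bounded.

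\noindent ii) The process $\beta=D^{-1}B^\top$ satisfies $\|\beta\|>0$ and $\int_0^T|\beta_t|^2\dd t\le\Theta$ a.s., for a constant $\Theta$.

\medskip
We remove the interest rate and the volatility by setting
\[
v_t=e^{\int_t^TA_s\dd s}D_t^\top u_t,\qquad
M_t=-e^{-2\int_t^TA_s\dd s}D_t^{-1}R_t(D_t^{-1})^\top .
\]
These maps are bijections of the controls and of the weights. With
\[
X^v_t=\int_0^tv_s^\top(\beta_s\dd s+\dd W_s),\qquad
\mathcal E(v)=\E\int_0^T\langle M_tv_t,v_t\rangle\,\dd t,
\]
we have $x_T=ae^{\int_0^TA_t\dd t}+X^v_T$ and $\mathcal R=\Var X^v_T-\mathcal E(v)$. The weights of margin $\eps$ form the set
\[
\mathcal M(\eps)=\{M:\ \mathcal E(v)\le(1-\eps)\Var X_T^v\ \text{ for all }v\}.
\]

Define $Z_t=\exp(-\int_0^t\beta_s^\top\dd W_s-\frac12\int_0^t|\beta_s|^2\dd s)$ and the risk-neutral measure $\dd\PP^*=Z_T\,\dd\PP$. Since $Z_t^2\exp(-\int_0^t|\beta_s|^2\dd s)$ is a martingale, every stopping time $\tau\le T$ satisfies
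\begin{equation}\label{R2}
\E[(Z_T-Z_\tau)^2\mid\mathcal F_\tau]\le(e^\Theta-1)Z_\tau^2 .
\end{equation}
We also use the standard theorem on linear backward equations \cite{EPQ}. Every $\zeta\in L^2(\mathcal F_T)$ equals $y+X_T^v$ for exactly one number $y$ and one control $v$, and
\begin{equation}\label{bsde}
y+X^v_t=\E^*[\zeta\mid\mathcal F_t],\qquad \|v\|^2\le C_0\,\E\zeta^2,
\end{equation}
with $C_0$ independent of $\zeta$. In particular, $\Var X_T^v$ and $\|v\|^2$ are comparable.

Let $\Gamma(M)$ denote the number in \eqref{frontier}; Lemma \ref{pos} shows that it is well defined.

\medskip
\noindent\textbf{Problem (EF)} For $0<\eps<1$, find $\Gad(\eps)=\sup\{\Gamma(M):M\in\mathcal M(\eps)\}$, and the corresponding supremum $\Gdet(\eps)$ over deterministic $M$.

\subsection{Positivity analysis}

For a terminal weight $G>0$ and $y\in\mathbb R$, introduce the quadratic form
\[
q_G(y,v)=G\,\E(y+X_T^v)^2-\mathcal E(v).
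\]
The next lemma is where the continuity of wealth enters.

\begin{lemma}\label{pos}
Assume (H1). Let $G>G_0>0$, and suppose that $q_{G_0}(0,v)\ge0$ for all $v$. Then $q_G(1,\cdot)$ has a unique minimizer $\bar v$. The process $Y=1+X^{\bar v}$ and the minimum $f=q_G(1,\bar v)$ satisfy
\begin{equation}\label{posid}
Y_T\ge0,\qquad \E[Z_TY_T]=1,\qquad f=G\,\E Y_T\in(0,G).
\end{equation}
Moreover, for every $\mu\in\mathbb R$,
\begin{equation}\label{fr}
\min\{G\Var X_T^v-\mathcal E(v):\ \E X^v_T=\mu\}=\frac{Gf}{G-f}\,\mu^2 .
\end{equation}
In particular, $\Gamma(M)=1/\min_vq_1(1,v)$ for $M\in\mathcal M(\eps)$.
\end{lemma}

\begin{proof}
By \eqref{bsde}, $q_G(0,v)\ge(G-G_0)\|v\|^2/C_0$. Hence the continuous quadratic functional $q_G(1,\cdot)$ has a unique minimizer.

Let $\tau=\inf\{t:Y_t=0\}\wedge T$, and reverse the sign of $\bar v$ after $\tau$. This leaves $\mathcal E$ unchanged. It replaces $Y_T$ by $-Y_T$ on $\{\tau<T\}$ and does not change $Y_T$ elsewhere. The new control is therefore also a minimizer. By uniqueness, $\bar v$ vanishes after $\tau$, so $Y_T\ge0$. The identity $\E[Z_TY_T]=1$ follows from \eqref{bsde}.

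By homogeneity, $\min_vq_G(y,v)=fy^2$ for every $y$, with minimizer $y\bar v$. Thus $y\mapsto q_G(y,\bar v)-fy^2$ is nonnegative and vanishes at $y=1$. Its derivative there is zero, which gives $f=G\,\E Y_T$. As $Y_T$ is nonnegative and not a.s.\ zero, $f>0$. Also $q_G(1,0)=G$, and $v=0$ is not a stationary point because $\E X_T^\beta=\|\beta\|^2\ne0$. Hence $f<G$.

If $\E X_T^v=\mu$, then for every $y$,
\[
G\Var X^v_T-\mathcal E(v)=q_G(y,v)-G(y+\mu)^2\ge fy^2-G(y+\mu)^2 .
\]
For $y=-G\mu/(G-f)$ the right side is $Gf\mu^2/(G-f)$. The control $y\bar v$ has mean $y(f/G-1)=\mu$ and gives equality. This proves \eqref{fr}. The last assertion is the case $G=1$, $G_0=1-\eps$.
\end{proof}

\begin{remark}\label{remS}
The coupling parameter $S$ in \eqref{cost} has no effect on the margin. Suppose that the quadratic part of $J$ satisfies
\[
\Var X_T^v-\mathcal E(v)+(1+S)^2(\E X_T^v)^2\ge\eps\Var X_T^v\quad\text{for all }v .
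\]
Let $v$ vanish on $[0,h]$. Multiply it by the sign that equals $1$ on $\{W^1_h\le c\}$ and $-1$ elsewhere, with $c$ chosen by the intermediate value theorem so that the terminal mean becomes zero. Neither $\mathcal E(v)$ nor $\E(X_T^v)^2$ changes, so $q_{1-\eps}(0,v)\ge0$. By density this holds for all $v$. Letting $G\downarrow1-\eps$ in \eqref{fr} gives $M\in\mathcal M(\eps)$. The converse is immediate.
\end{remark}

\subsection{Sharp estimates for the frontier}

For $K\ge1$ and $0<\eps<1$, set
\[
p(K)=\PP^*\Big(\max_{t\le T}Z_t\ge K\Big),\qquad K_\eps=\max\{K\ge1:p(K)\ge\eps\}.
\]
The maximum exists because $p$ is nonincreasing and left-continuous, $p(1)=1$, and $p(K)\to0$ as $K\to\infty$.

\begin{theorem}\label{thad}
Assume (H1). Let $0<\eps<1$ and $K\ge1$, and put $\delta=(e^\Theta-1)p(K)/\eps$. Then
\begin{equation}\label{two}
\frac{K\,p(K)}{p(K)+\eps}\le\Gad(\eps)\le K\big(1+\sqrt\delta+\delta\big).
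\end{equation}
Consequently,
\begin{equation}\label{quant}
\tfrac12K_\eps\le\Gad(\eps)\le\tfrac32e^\Theta K_\eps,
\qquad
\lim_{\eps\to0}\Gad(\eps)=\operatorname*{ess\,sup}Z_T\in(1,\infty].
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau=\inf\{t:Z_t\ge K\}\wedge T$ and $\Omega_K=\{\max_tZ_t\ge K\}\in\mathcal F_\tau$. We have $Z\le K$ on $[0,\tau]$ and $Z_\tau=K$ on $\Omega_K$. Hence $p(K)=K\,\PP(\Omega_K)$.

\emph{Step 1: the upper bound.} Take $M\in\mathcal M(\eps)$ and apply Lemma \ref{pos} with $G=1$. The margin gives
\[
f=\E Y_T^2-\mathcal E(\bar v)\ge\E Y_T^2-(1-\eps)\Var Y_T\ge\eps\,\E Y_T^2 .
\]
By \eqref{R2},
\[
\E(Z_T-K)_+^2\le\E\big[\mathbf 1_{\Omega_K}(Z_T-Z_\tau)^2\big]\le(e^\Theta-1)K\,p(K)=\eps\delta K .
\]
Since $Y_T\ge0$, these estimates, \eqref{posid} and the Cauchy--Schwarz inequality yield
\[
1=\E[Z_TY_T]\le K\,\E Y_T+\E[(Z_T-K)_+Y_T]\le Kf+\sqrt{\delta Kf}.
\]
Thus $w=\Gamma(M)/K=1/(Kf)$ satisfies $w\le1+\sqrt{\delta w}$. This implies $\sqrt w\le1+\sqrt\delta$, and substituting back gives $w\le1+\sqrt\delta+\delta$.

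\emph{Step 2: a family of weights of margin $\eps$.} For $N>\Theta$, define
\begin{equation}\label{Mad}
c=\frac{(1-\eps)(1-\Theta/N)}{K},\qquad
M_t=\begin{cases}cZ_tI,&t\le\tau,\\ -NI,&t>\tau.\end{cases}
\end{equation}
This weight is bounded. For arbitrary $y$ and $v$, write $Y=y+X^v$. It\^o's formula gives
\[
\dd(Z_tY_t^2)=Z_t|v_t|^2\dd t+Z_t(2Y_tv_t-Y_t^2\beta_t)^\top\dd W_t .
\]
The stochastic integral stopped at $\tau$ is a martingale by the Burkholder--Davis--Gundy inequality, since $Z\le K$ there and $\E\sup_tY_t^2<\infty$. Therefore
\begin{equation}\label{before}
\E\int_0^\tau\langle M_tv_t,v_t\rangle\dd t=c\,\E[Z_\tau Y_\tau^2]-cy^2 .
\end{equation}
For the remaining time, the inequality $Y_T^2\ge Y_\tau^2+2Y_\tau(Y_T-Y_\tau)$ gives
\begin{equation}\label{after}
\E Y_T^2\ge\E Y_\tau^2+2\,\E\int_\tau^TY_\tau v_t^\top\beta_t\,\dd t
\ge\Big(1-\frac\Theta N\Big)\E Y_\tau^2-N\,\E\int_\tau^T|v_t|^2\dd t .
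\end{equation}
Multiply \eqref{after} by $1-\eps$ and use \eqref{before}. We obtain
\[
q_{1-\eps}(y,v)\ge c\,\E[(K-Z_\tau)Y_\tau^2]+cy^2\ge0 .
\]
The choice $y=-\E X_T^v$ shows that $M\in\mathcal M(\eps)$.

\emph{Step 3: the lower bound.} We may assume $p(K)>0$. Apply \eqref{bsde} to $\zeta=\mathbf 1_{\Omega_K}/p(K)$. Then $y=1$, and $v$ vanishes after $\tau$ because $\zeta$ is $\mathcal F_\tau$-measurable. For the weight \eqref{Mad}, Lemma \ref{pos} and \eqref{before} give
\[
\frac1{\Gamma(M)}\le q_1(1,v)=(1-cK)\frac{\PP(\Omega_K)}{p(K)^2}+c=\frac{1-cK}{K\,p(K)}+c .
\]
As $N\to\infty$, the right side tends to $K^{-1}(\eps/p(K)+1-\eps)$. This proves the first inequality in \eqref{two}.

\emph{Step 4: the consequences.} The lower bound in \eqref{quant} is the case $K=K_\eps$. For $K>K_\eps$ we have $\delta\le e^\Theta-1$, so
\[
1+\sqrt\delta+\delta\le e^\Theta+\sqrt{e^\Theta-1}\le\tfrac32e^\Theta .
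\]
Letting $K\downarrow K_\eps$ gives the upper bound. Finally, $p(K)$ is positive for $K<\operatorname{ess\,sup}Z_T$ and zero for $K>\operatorname{ess\,sup}Z_T$. The limit follows from \eqref{two}.
\end{proof}

Thus the frontier stays away from zero uniformly in the margin exactly when $Z_T$ is bounded. When $Z_T$ is lognormal as below, the two sides of \eqref{two} agree asymptotically.

\begin{corollary}\label{corad}
Assume (H1), and put $\Lambda=\log(1/\eps)$ and $\delta_\eps=(e^\Theta-1)/\sqrt{\pi\Lambda}$. Then
\begin{equation}\label{adbound}
\Gad(\eps)\le\big(1+\sqrt{\delta_\eps}+\delta_\eps\big)\exp\Big(\frac\Theta2+\sqrt{2\Theta\Lambda}\Big).
\end{equation}
If in addition $\int_0^T|\beta_t|^2\dd t=\Theta$ a.s., then
\[
\Gad(\eps)\sim\exp\Big(\frac\Theta2+\sqrt{2\Theta\Lambda}\Big)\qquad(\eps\to0).
\]
\end{corollary}

\begin{proof}
Let $s(t)=\int_0^t|\beta_r|^2\dd r$. By the Girsanov and Dambis--Dubins--Schwarz theorems, $\log Z_t=\widetilde W_{s(t)}+s(t)/2$ for a $\PP^*$-Brownian motion $\widetilde W$, possibly on an enlarged space. Let $\Psi$ be the standard normal tail, and take $K=\exp(\Theta/2+z\sqrt\Theta)$ with $z>0$. The reflection principle gives
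\[
p(K)\le2\Psi(z)\le\frac{2e^{-z^2/2}}{z\sqrt{2\pi}} .
\]
For $z=\sqrt{2\Lambda}$ the right side is $\eps/\sqrt{\pi\Lambda}$, and \eqref{two} gives \eqref{adbound}.

If $s(T)=\Theta$, then also $p(K)\ge\PP^*(Z_T\ge K)=\Psi(z)$. Take $z=\sqrt{2\Lambda}-\eta$ with $\eta>0$ fixed. Then $\Psi(z)/\eps\to\infty$, so \eqref{two} gives
\[
\liminf_{\eps\to0}\Gad(\eps)\exp\big(-\Theta/2-\sqrt{2\Theta\Lambda}\big)\ge e^{-\eta\sqrt\Theta}.
\]
Now let $\eta\downarrow0$, and note that $\delta_\eps\to0$.
\end{proof}

\section{Extremal frontiers}\label{sec3}

We return to the deterministic setting of \cite{LSW}, where Problem (EF) can be solved exactly.

\medskip
\noindent\textbf{Assumption (H2)} $B$ and $D$ are deterministic, and $\Theta=\int_0^T\theta_t\,\dd t$, where $\theta=|\beta|^2$.

\subsection{The Riccati equation}

For a deterministic weight $M$, consider
\begin{equation}\label{ric}
\dot P_t=P_t^2\,\beta_t^\top(P_tI-M_t)^{-1}\beta_t,\qquad P_T=G .
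\end{equation}
For $G=Q=1$ and $L=0$, this is equation (19) of \cite{LSW} after the substitution $P_t=e^{-2\int_t^TA_s\dd s}(1+\Pi_t/2)$. Call $G>0$ \emph{regular} if \eqref{ric} has a Lipschitz solution on $[0,T]$ with $PI-M\gg0$. The next lemma is a version of the equivalence in \cite{SLY}. We include a proof for our multidimensional noise.

\begin{lemma}\label{lemric}
Assume (H1)--(H2), and let $M$ be deterministic.

\noindent(i) If $G$ is regular, then $0<P\le G$ and $\min_vq_G(y,v)=P_0y^2$.

\noindent(ii) If $M\in\mathcal M(\eps)$, then every $G>1-\eps$ is regular.
\end{lemma}

\begin{proof}
(i) The function $k=P(PI-M)^{-1}\beta$ is bounded, and $\dot P=Pk^\top\beta\ge0$. Hence $P$ does not vanish and $0<P\le G$. For $Y=y+X^v$, It\^o's formula gives
\begin{equation}\label{square}
G\,\E Y_T^2-\E\int_t^T\langle Mv,v\rangle\dd s
=P_t\,\E Y_t^2+\E\int_t^T\big\langle(PI-M)(v+kY),v+kY\big\rangle\dd s .
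\end{equation}
Take $t=0$. The last term is nonnegative and vanishes for the feedback $v=-kY$.

(ii) The regular values form an open set, by continuous dependence on $G$. They include all large $G$. Indeed, as long as $P$ exceeds twice the bound on $M$, we have $0\le\dot P\le2\theta P$, and so $P\ge Ge^{-2\Theta}$.

Let $G>1-\eps$ be regular and put $\gamma=(G-1+\eps)/C_0$. By \eqref{bsde}, $q_G(0,v)\ge\gamma\|v\|^2$. For $\eta\in\mathbb R^d$, use the feedback $v=-kX^v+\eta\mathbf 1_{[t,t+h]}$. Then $X^v=0$ up to time $t$, and $\E(X_s^v)^2=O(h)$ on $[t,t+h]$. Hence \eqref{square} yields
\[
\int_t^{t+h}\langle(P_sI-M_s)\eta,\eta\rangle\dd s=q_G(0,v)\ge\gamma h|\eta|^2+o(h).
\]
Lebesgue differentiation gives $PI-M\ge\gamma I$ a.e. This bound is locally uniform in $G\in(1-\eps,\infty)$ and makes the corresponding solutions equi-Lipschitz. By the Arzel\`a--Ascoli theorem, the regular values are also relatively closed in $(1-\eps,\infty)$. They therefore fill this interval.
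\end{proof}

\subsection{The lowest mean-variance frontier}

We do not solve \eqref{ric} for a general weight. Instead, we compare its solutions for two terminal values and find a quantity that is monotone for every weight.

\begin{theorem}\label{thdet}
Assume (H1)--(H2). Let $0<\eps<1$, and let $\ell(\eps)$ be given by \eqref{ell}. Then
\[
\{\Gamma(M):\ M\in\mathcal M(\eps),\ M\text{ deterministic}\}=\big(1,e^{\ell(\eps)}\big].
\]
In particular, $\Gdet(\eps)=e^{\ell(\eps)}$. This value is attained by a weight $M_t=m_tI$ with $m$ continuous and positive.
\end{theorem}

\begin{proof}
Write $\varrho=\sqrt{1-\eps}$ and
\[
U_b(r)=2\int_0^r\frac{(s-b)_+^2}{s(1-s^2)}\,\dd s,\qquad 0\le b<1,\quad 0\le r<1 .
\]

\emph{Step 1: the upper bound.} Let $M\in\mathcal M(\eps)$ be deterministic and let $G\in(1-\eps,1)$. By Lemma \ref{lemric}, equation \eqref{ric} has solutions $P$ and $\widetilde P$ with terminal values $1$ and $G$, and $\Gamma(M)=1/P_0$. Uniqueness gives $0<\widetilde P<P$. Hence $r=(\widetilde P/P)^{1/2}$ is Lipschitz with values in $(0,1)$.

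At a fixed time, choose an orthonormal eigenbasis of $M/P$. Denote its eigenvalues by $\xi_i$ and the squared coordinates of $\beta$ by $\theta_i$, so that $\sum_i\theta_i=\theta$. Since $\widetilde PI-M\gg0$, we have $\xi_i<r^2$. For almost every time, \eqref{ric} gives
\[
\frac{\dot P}{P}=\sum_i\frac{\theta_i}{1-\xi_i},\qquad
\frac{2\dot r}{r}=\sum_i\theta_i\Big(\frac{r^2}{r^2-\xi_i}-\frac1{1-\xi_i}\Big)
=\sum_i\frac{\theta_i\,\xi_i(1-r^2)}{(r^2-\xi_i)(1-\xi_i)} .
\]
It follows that
\begin{equation}\label{key}
\theta+\frac{\dd}{\dd t}\Big[U_b(r)-(1-b^2)\log P\Big]
=\sum_i\theta_i\,\frac{(r-b)_+^2\,\xi_i+(b^2-\xi_i)(r^2-\xi_i)}{(r^2-\xi_i)(1-\xi_i)} .
\end{equation}
The denominators are positive. If $r\ge b$, the $i$th numerator equals $(\xi_i-br)^2$. If $r<b$, it is positive because $\xi_i<r^2<b^2$. So the right side of \eqref{key} is nonnegative. Integrating and using $U_b\ge0$, we get
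\[
(1-b^2)\log\Gamma(M)\le\Theta+U_b(\sqrt G).
\]
Letting $G\downarrow1-\eps$ gives
\begin{equation}\label{allb}
\log\Gamma(M)\le\frac{\Theta+U_b(\varrho)}{1-b^2}\qquad\text{for every }b\in[0,1).
\end{equation}

\emph{Step 2: an extremal weight.} For $0<b\le r\le\varrho$, put
\[
H_b(r)=\int_b^r\frac{2(s-b)(1-bs)}{b\,s(1-s^2)}\,\dd s .
\]
The function $b\mapsto H_b(\varrho)$ is continuous, vanishes at $b=\varrho$, and tends to infinity as $b\downarrow0$. Choose $b\in(0,\varrho)$ with $H_b(\varrho)=\Theta$. Define continuous functions $r$, $P$ and $m$ by
\begin{equation}\label{Mdet}
H_b(r_t)=\int_0^t\theta_s\dd s,\qquad
P_t=\exp\Big(-\int_t^T\frac{\theta_s}{1-br_s}\dd s\Big),\qquad
m_t=b\,r_tP_t ,
\end{equation}
and take $M=mI$. Then $P-m=(1-br)P\gg0$, and $P$ solves \eqref{ric} with $G=1$.

Let $t_0=\max\{t:\int_0^t\theta_s\dd s=0\}$ and $\widetilde P=r^2P$. On $(t_0,T]$ we have $r>b$, hence $\widetilde P>m$, and $\dot r=\theta/H_b'(r)$. On this interval,
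\[
\frac{\dd}{\dd t}\log\widetilde P
=\frac{\theta\,b(1-r^2)}{(r-b)(1-br)}+\frac{\theta}{1-br}
=\frac{\theta r}{r-b}=\frac{\theta\widetilde P}{\widetilde P-m}.
\]
Thus $\widetilde P$ solves \eqref{ric} on $(t_0,T]$, with terminal value $\varrho^2=1-\eps$. Apply \eqref{square} to $\widetilde P$ on $[t,T]$ and let $t\downarrow t_0$. For every $Y=y+X^v$ this gives
\[
(1-\eps)\E Y_T^2-\E\int_{t_0}^Tm_s|v_s|^2\dd s\ge\widetilde P_{t_0}\E Y_{t_0}^2 .
\]
On $[0,t_0]$ we have $\beta=0$ a.e.\ and $m\equiv\widetilde P_{t_0}$. The right side is therefore at least $\E\int_0^{t_0}m_s|v_s|^2\dd s$. Hence $q_{1-\eps}(y,v)\ge0$ for all $y$ and $v$, and $M\in\mathcal M(\eps)$.

For the pair $P,\widetilde P$, every $\xi_i$ equals $br$, so the right side of \eqref{key} vanishes on $(t_0,T]$. Since $U_b(r_{t_0})=U_b(b)=0$ and $P_{t_0}=P_0$, integration gives equality in \eqref{allb} for this $b$. Consequently the minimum in \eqref{ell} is attained at $b$, and $\Gamma(M)=e^{\ell(\eps)}$.

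\emph{Step 3: intermediate values.} Keep this $M$. For $N\ge0$ the weight $M-NI$ also belongs to $\mathcal M(\eps)$, and
\[
\frac1{\Gamma(M-NI)}=\min_v\big\{q_1(1,v)+N\|v\|^2\big\}.
\]
The right side is concave and finite for $N>-\eps/C_0$, hence continuous on $[0,\infty)$. For $N>0$ it is at least $1-\Theta/N$, because $q_1(1,v)\ge1+2\E X_T^v\ge1-2\sqrt\Theta\,\|v\|$. Thus $\Gamma(M-NI)\to1$ as $N\to\infty$, and every value in $(1,e^{\ell(\eps)}]$ occurs.
\end{proof}

\begin{corollary}\label{cordet}
Assume (H1)--(H2), and put $\Lambda=\log(1/\eps)$. Then
\begin{equation}\label{detbound}
\Gdet(\eps)\le\exp\Big(\frac\Theta2+\sqrt{\Theta\Lambda+\frac{\Theta^2}4}\Big)
\end{equation}
for $0<\eps<1$, and
\[
\Gdet(\eps)\sim\exp\Big(\frac\Theta2+\sqrt{\Theta\Lambda}\Big)\qquad(\eps\to0).
\]
\end{corollary}

\begin{proof}
For $\lambda\ge0$, the substitution $h=(1-b)/(1+b)$ gives
\begin{equation}\label{minh}
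\min_{0\le b<1}\frac{\Theta+(1-b)^2\lambda}{1-b^2}
=\min_{0<h\le1}\Big\{\frac\Theta2+\frac\Theta{4h}+h\Big(\lambda+\frac\Theta4\Big)\Big\}
=\frac\Theta2+\sqrt{\Theta\lambda+\frac{\Theta^2}4}.
\end{equation}
Since $(s-b)_+\le(1-b)s$ on $[0,1]$, we have $U_b(\varrho)\le(1-b)^2\Lambda$. Together with \eqref{minh}, this proves \eqref{detbound}.

Now let $b$ attain the minimum in \eqref{ell}, and let $\Lambda\to\infty$. From $\Theta/(2(1-b))\le\ell(\eps)=O(\sqrt\Lambda)$ we get $1-b\ge c\Lambda^{-1/2}$, with $c>0$ depending only on $\Theta$. Put $s_1=1-\Lambda^{-2}$. For large $\Lambda$ we have $b<s_1<\varrho$, and
\[
U_b(\varrho)\ge(s_1-b)^2\int_{s_1}^{\varrho}\frac{2s}{1-s^2}\dd s
\ge(1-b)^2\big(1-O(\Lambda^{-3/2})\big)(\Lambda-2\log\Lambda).
\]
Apply \eqref{minh} with $\lambda=\Lambda-O(\log\Lambda)$. This gives $\ell(\eps)\ge\Theta/2+\sqrt{\Theta\Lambda}-o(1)$, which matches \eqref{detbound}.
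\end{proof}

\begin{remark}
The weights \eqref{Mad} and \eqref{Mdet} satisfy $M\le(1-\eps)I$. When $A=0$, they therefore obey the condition $R+Q^2DD^\top\gg0$ imposed in \cite{LSW}. Both are scalar multiples of $I$, and the bounds do not depend on the number of stocks.
\end{remark}

\begin{remark}\label{remL}
In the time variable $s=\int_t^T\theta_r\dd r$, equation \eqref{ric} reads
\[
\frac{\dd P}{\dd s}=-\int_{\mathbb R}\frac{P^2}{P-\xi}\,\nu_s(\dd\xi),
\]
where $\nu$ is the spectral measure of $M$ at the unit vector $\beta/|\beta|$. The substitution $P=\mathrm i(1-w)/(1+w)$ turns it into the Loewner--Kufarev equation of Gumenyuk \cite[Corollary 1]{G} for univalent self-maps of the disc with two boundary fixed points. Gumenyuk and Prokhorov \cite{GP} found the value region of these maps at an interior point. Theorem \ref{thdet} concerns instead one boundary trajectory constrained by a second one. Our proofs do not use this correspondence.
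\end{remark}

The next example shows that a running weight on wealth can restore the order in \eqref{trivial}.

\begin{example}
Take $d=1$, $a=0$, $A=R=0$ and $B=D=1$, so that $x=X^v$. Consider
\[
\mathcal J_G(v)=G\Var X_T^v-\E\int_0^T(X_t^v)^2\dd t .
\]
Put $n_t=\E X_t^v$ and $P_t=(G+1)e^{t-T}-1$. It\^o's formula for $P_t(X_t^v-n_t)^2$ gives
\[
\mathcal J_G(v)=\E\int_0^TP_t(v_t-\dot n_t+X^v_t-n_t)^2\dd t+\int_0^T(P_t\dot n_t^2-n_t^2)\dd t .
\]
For $G>e^T-1$ we have $P\gg0$. Let $\lambda_1(G)$ be the minimum of $\int_0^TP\dot n^2\dd t\big/\int_0^Tn^2\dd t$ over nonzero $n\in H^1(0,T)$ with $n_0=0$. It is continuous in $G$ and tends to infinity with $G$. It tends to zero as $G\downarrow e^T-1$, as the test function $n_t=\int_0^tP_s^{-1}\dd s$ shows. Choose $G_0$ with $\lambda_1(G_0)=1$, so that $\mathcal J_{G_0}\ge0$.

A corresponding minimizer $n$ solves a regular Sturm--Liouville equation with $\dot n_T=0$, so $n_T\ne0$. The feedback $v^0=\dot n+n-X^{v^0}$ has mean wealth $n$ and satisfies $\mathcal J_{G_0}(v^0)=0$. With $L=-(1-\eps)/G_0$, the total risk is
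\[
\Var X_T^v+\E\int_0^TL(X_t^v)^2\dd t=\eps\Var X^v_T+\frac{1-\eps}{G_0}\mathcal J_{G_0}(v).
\]
It has margin $\eps$. The control $v^0/n_T$ does not depend on $\eps$, has excess mean $1$, and has risk $O(\eps)$.
\end{example}

To illustrate the size of the bounds for $L=0$, take $\Theta=1$ and $\eps=10^{-6}$. The classical value is $\Gamma=e\approx2.72$, and \eqref{trivial} allows $\Gamma\approx1.7\times10^6$. By \eqref{detbound}, every deterministic weight of this margin has $\Gamma<71$. By \eqref{adbound}, every adapted one has $\Gamma<561$.

\section{Conclusion}\label{sec4}

We have measured how far an indefinite control weight can lower the mean-variance frontier in a complete Brownian market with bounded coefficients, a deterministic interest rate and no running weight on wealth. As the convexity margin tends to zero, the lowest frontier decreases more slowly than any power of the margin. For deterministic data we found it exactly, together with an extremal weight. For adapted weights we found the largest possible $\Gamma$ up to a factor depending only on $\Theta$, and up to a factor $1+o(1)$ when the integrated squared Sharpe ratio is constant. We have not determined $\Gad(\eps)$ exactly at a fixed margin, nor treated incomplete markets.

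\end{document}
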